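\documentclass[12pt, a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Liquidation with Limit Orders:\\ a Proof by Convexity for Exponential Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLFT} found the optimal quotes of a trader with exponential utility who liquidates a position with limit orders, when the price is a Brownian motion with drift and the execution intensity is exponential in the quote. We give a short proof of their theorem in its full generality. For every strategy, the realized utility is the claimed optimal value multiplied by $Z^{1+p}\tilde Z^{-p}$, where $p>0$ and $Z$, $\tilde Z$ are explicit stochastic exponentials. The two coincide for the claimed optimal quote, and the theorem follows from Bernoulli's inequality. The proof uses no Hamilton-Jacobi-Bellman equation, no maximization of a Hamiltonian and no moment estimate on the trader's wealth. A few more lines show that the optimal quote is unique and that the lower bound imposed on admissible quotes can be dropped.
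\end{abstract}

\section*{Introduction}

The theory of optimal liquidation that grew out of Almgren and Chriss \cite{AC} prescribes a speed of trading. A trader who uses limit orders chooses a price instead, and waits for buyers. In the model of Avellaneda and Stoikov \cite{AS}, an order placed at distance $\delta$ from a reference price is executed at rate $Ae^{-k\delta}$. The corresponding liquidation problem was solved by Bayraktar and Ludkovski \cite{BL} for a risk-neutral trader, and by Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLFT} for a trader with constant absolute risk aversion $\gamma$. The main theorem of \cite{GLFT} expresses the value function and the optimal quote through a linear system of ordinary differential equations.

The proof in \cite{GLFT} is a verification argument. It maximizes the Hamiltonian, checks that a candidate function of four variables solves the Hamilton-Jacobi-Bellman (HJB) equation, and applies It\^o's formula to that function. Three integrability estimates, based on the reflection principle, then show that the stochastic integrals have mean zero. Gu\'eant and Lehalle \cite{GL} follow the same plan for general intensities, and the recent extension by Yu \cite{Yu} also proceeds by HJB equation and verification.

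The shortest argument we know for a problem of this family is due to El Euch, Mastrolia, Rosenbaum and Touzi \cite[Theorem 3.1(ii)]{EMRT}. It concerns a market maker with bounded quotes and relies on the martingale optimality principle (see also \cite{HIM}): the utility process is a local supermartingale, a moment condition makes it uniformly integrable, and the Doob-Meyer decomposition concludes. To reach the theorem of \cite{GLFT} in this way, one still has to maximize the Hamiltonian, check that the linear system solves the resulting nonlinear equation, and establish the moment condition.

We replace these steps with one identity. Let $p=\gamma/k$. For every strategy, almost surely,
\[
\frac{\text{realized utility}}{\text{claimed optimal value}}\;=\;Z^{1+p}\tilde Z^{-p}\;\ge\;(1+p)Z-p\tilde Z ,
\]
where $Z$ and $\tilde Z$ are terminal values of stochastic exponentials. The first is dominated by a multiple of a Brownian exponential martingale, so $\E[Z]=1$. The second enters with a minus sign, so the automatic bound $\E[\tilde Z]\le 1$ is enough. The ratio therefore has mean at least $1$. Since utilities are negative, no strategy exceeds the claimed value. The claimed optimal quote gives $Z=\tilde Z$ and attains it.

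The linear system and the formula for the quote are those of \cite{GLFT}, and the use of convexity to explain a linearizing change of variables has several precedents. In portfolio choice, Tehranchi \cite{Teh} obtained formulas of the kind found by Zariphopoulou \cite{Zar} from H\"older-type inequalities. Dvijotham and Todorov \cite{DT} built linearly solvable risk-sensitive problems in discrete time from R\'enyi divergences, and Atar, Chowdhary and Dupuis \cite{ACD} developed the related variational formulas. Closest in spirit, Kataoka, Teranishi and Fujisaki \cite{KTF} turn the risk-sensitive control of a diffusion with a suitable quadratic cost into the minimization of a R\'enyi divergence, after rescaling the control by the order of that divergence. Our rescaling of the intensity is a point-process counterpart of theirs. What we add is the identity for the limit order model and the proof it yields. None of the results just cited is used in that proof.

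Section 1 recalls the model. Section 2 states the identity and the theorem. Section 3, on which the theorem does not depend, treats uniqueness and quotes that are not bounded from below. The proofs are in the Appendix.

\section{Setup of the model}

The model is that of \cite{GLFT}. Its parameters are $A,k,\gamma,T>0$, $\sigma\ge0$ and $\mu,b\in\mathbb{R}$. All processes are adapted to a filtration $(\mathcal{F}_t)$ satisfying the usual conditions, and $W$ is an $(\mathcal{F}_t)$-Brownian motion. The reference price is
\[
S_t=s+\mu t+\sigma W_t .
\]

The trader starts with cash $x$ and $q_0\in\mathbb{N}$ shares. A \emph{strategy} is a real-valued predictable process $\delta$, together with the process $N$ that counts the sales made at the quoted price $S+\delta$. Inventory and cash are
\[
q_t=q_0-N_t\ge 0,\qquad X_t=x+\int_0^t(S_r+\delta_r)\,dN_r ,
\]
and the intensity of $N$ is
\[
\lambda_t=Ae^{-k\delta_t}\,1_{q_{t-}\ge1}.
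\]
This means that $\Lambda_t=\int_0^t\lambda_r\,dr$ is finite and that $M=N-\Lambda$ is a local martingale.\footnote{It does not matter whether $N$ is constructed by thinning or by a change of probability, and $N$ need not be independent of $W$. For a bounded quote that depends only on time and inventory, such as the optimal one, the inventory is simply a pure-death Markov chain on $\{0,\dots,q_0\}$.}

Shares left at time $T$ are sold at a discount $b$, so that terminal wealth and expected utility are
\[
G=X_T+q_T(S_T-b),\qquad J(\delta)=\E\left[-e^{-\gamma G}\right].
\]
We denote by $\mathcal{A}$ the set of strategies for which $\delta$ is bounded from below. The \emph{value function} at $(t,x,q,s)$ is the supremum of $J$ over $\mathcal{A}$ when trading starts at time $t$ with cash $x$, inventory $q$ and price $s$.

\section{Optimal quotes}

\subsection{A factorization of the utility}

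Set
\[
p=\frac\gamma k,\qquad \theta=\frac1{1+p},\qquad \alpha=\frac k2\gamma\sigma^2,\qquad \beta=k\mu,\qquad \eta=A\,\theta^{1+1/p}.
\]
The linear system of \cite{GLFT} is $w_0=1$ and, for $q\ge1$,
\begin{equation}\tag{$\mathcal{S}$}
\dot w_q(t)=(\alpha q^2-\beta q)\,w_q(t)-\eta\, w_{q-1}(t),\qquad w_q(T)=e^{-kqb}.
\end{equation}
With the convention $w_{-1}=0$, it also holds for $q=0$. Its solution is positive, and we define
\[
u(t,x,q,s)=-e^{-\gamma(x+qs)}\,w_q(t)^{-p},\qquad
\delta^*(t,q)=\frac1k\ln\frac{w_q(t)}{w_{q-1}(t)}-\frac1\gamma\ln\theta\quad(q\ge1).
\]

Fix a strategy. For a predictable process $g>0$ with $\int_0^Tg_t\lambda_t\,dt<\infty$ almost surely, let
\begin{align*}
L_t&=\exp\left(-\gamma\sigma\int_0^tq_{r-}\,dW_r-\frac{\gamma^2\sigma^2}2\int_0^tq_r^2\,dr\right),\\
Z^g_t&=L_t\,\exp\left(\int_0^t\ln g_r\,dN_r+\int_0^t(1-g_r)\lambda_r\,dr\right).
\end{align*}
We use two textbook facts about these exponentials (see \cite[Chapters II and III]{Pro} and \cite[Chapter VI]{Bre}).
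\begin{itemize}
\item[(E1)] By the Dol\'eans-Dade formula, $dZ^g_t=Z^g_{t-}\big(-\gamma\sigma q_{t-}\,dW_t+(g_t-1)\,dM_t\big)$. Thus $Z^g$ is a positive local martingale, hence a supermartingale, and $\E[Z^g_T]\le1$.
\item[(E2)] Since $q$ is bounded, $L$ is a martingale, by Novikov's criterion.
\end{itemize}

Two choices of $g$ are needed. One is the constant $\theta$. The other records the deviation of the strategy from $\delta^*$:
\[
h_t=\theta\, e^{k\varepsilon_t},\qquad
\varepsilon_t=\begin{cases}\delta_t-\delta^*(t,q_{t-})&\text{if }q_{t-}\ge1,\\ 0&\text{if }q_{t-}=0.\end{cases}
\]
The quote $\delta_t$ cancels in the product $h_t\lambda_t$, which equals $\theta Ae^{-k\delta^*(t,q_{t-})}$ when $q_{t-}\ge1$ and $0$ otherwise. In both cases,
\begin{equation}\label{rate}
h_t\lambda_t=\eta\,\frac{w_{q_{t-}-1}(t)}{w_{q_{t-}}(t)} .
\end{equation}
In particular $h\lambda$ is bounded, so (E1) applies to $Z^h$.

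\begin{Proposition}[Factorization of the utility]
For every strategy, almost surely,
\[
-e^{-\gamma G}=u(0,x,q_0,s)\,\big(Z^\theta_T\big)^{1+p}\big(Z^h_T\big)^{-p}.
\]
\end{Proposition}

The identity also explains the constants. A sale multiplies $e^{-\gamma(X+qS)}$ by $e^{-\gamma\delta}=(\lambda/A)^p$. By \eqref{rate}, the jumps of $(Z^h)^{-p}$ reproduce this power of $\lambda$, at the price of an extra factor $e^{-p\Lambda}$. The process $(Z^\theta)^{1+p}$ cancels that factor precisely because $\theta=1/(1+p)$. The constants left over at each sale match when $\eta^p=A^p\theta^{1+p}$, which is the definition of $\eta$.

\subsection{The value function}

Bernoulli's inequality, applied to Proposition 1, gives Theorem 1 of \cite{GLFT}.

\begin{Theorem}[Value function and optimal quotes]
In the model of Section 1, let $w$ be the solution of $(\mathcal{S})$. The value function is
\[
u(t,x,q,s)=-\exp\big(-\gamma(x+qs)\big)\,w_q(t)^{-\gamma/k}.
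\]
It is attained by quoting $\delta_t=\delta^*(t,q_{t-})$ as long as shares remain, where
\[
\delta^*(t,q)=\frac1k\ln\left(\frac{w_q(t)}{w_{q-1}(t)}\right)+\frac1\gamma\ln\left(1+\frac\gamma k\right).
\]
\end{Theorem}

\section{Unbounded quotes and uniqueness}

The lower bound on $\delta$ is used only once in the proof of Theorem 1, to obtain $\E[Z^\theta_T]=1$. Because there are at most $q_0$ sales, this equality holds without it.

\begin{Proposition}[Optimality among all strategies]
For every strategy, bounded from below or not, $Z^\theta$ is a martingale and $J(\delta)\le u(0,x,q_0,s)$. Equality holds if and only if $\delta_t=\delta^*(t,q_{t-})$ for $dt\otimes d\mathbb{P}$-almost every $(t,\omega)$ such that $q_{t-}\ge1$.
\end{Proposition}

Proposition 1 also gives the exact cost of departing from $\delta^*$. The certainty equivalent of any strategy is
\[
-\frac1\gamma\ln\E\left[e^{-\gamma G}\right]=x+q_0s+\frac1k\ln w_{q_0}(0)-\frac Dk,
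\qquad
D=\frac1p\ln\E\left[\big(Z^\theta_T\big)^{1+p}\big(Z^h_T\big)^{-p}\right].
\]
Here $D\in[0,+\infty]$ is the R\'enyi divergence of order $1+\gamma/k$ of the probability $Z^\theta_T\,d\mathbb{P}$ from the measure $Z^h_T\,d\mathbb{P}$, whose mass is at most one. This is the link with \cite{ACD,DT,KTF}.

\section*{Conclusion}

With exponential utility and exponential intensity, the factor by which a sale changes the trader's marked-to-market utility is a power of the intensity at which the sale occurs. The utility of a whole path is then a product of powers of two stochastic exponentials, and the optimality of the quotes of \cite{GLFT} reduces to the convexity of $z\mapsto z^{1+\gamma/k}$. The argument depends on both exponential forms. It does not cover the general intensities of \cite{GL}, for which the equations are no longer linear.

\section*{Appendix}

\noindent\textbf{Proof of Proposition 1 and Theorem 1:}

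\medskip
\noindent\emph{The system.} With $c_q=\alpha q^2-\beta q$, the unique solution of $(\mathcal{S})$ is given recursively by
\[
w_q(t)=e^{-kqb-c_q(T-t)}+\eta\int_t^Te^{-c_q(r-t)}\,w_{q-1}(r)\,dr .
\]
Each $w_q$, $q\ge0$, is thus positive and $C^1$, and $\delta^*$ is bounded on $[0,T]\times\{1,\dots,q_0\}$.

\medskip
\noindent\emph{The identity.} Let $Y_t=X_t+q_tS_t+\frac1k\ln w_{q_t}(t)$, so that $Y_T=G$ and $-e^{-\gamma Y_0}=u(0,x,q_0,s)$. The product rule gives $d(X_t+q_tS_t)=q_{t-}\,dS_t+\delta_t\,dN_t$. Between sales, by $(\mathcal{S})$ and \eqref{rate}, the term $\frac1k\ln w_{q_t}(t)$ has derivative $\frac12\gamma\sigma^2q_t^2-\mu q_t-\frac1kh_t\lambda_t$. At a sale, by the definition of $\delta^*$, it jumps by $-\delta^*(t,q_{t-})-\frac1\gamma\ln\theta$. Adding these contributions,
\[
-\gamma\,dY_t=d\ln L_t+(\ln\theta-\gamma\varepsilon_t)\,dN_t+p\,h_t\lambda_t\,dt .
\]
Since
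\[
\ln\theta-\gamma\varepsilon_t=(1+p)\ln\theta-p\ln h_t
\qquad\text{and}\qquad
p\,h_t=(1+p)(1-\theta)-p(1-h_t),
\]
this reads $-\gamma\,dY_t=(1+p)\,d\ln Z^\theta_t-p\,d\ln Z^h_t$. Integrating over $[0,T]$ proves Proposition 1.

\medskip
\noindent\emph{The inequality.} The model and the system are invariant under time shifts, so it suffices to prove Theorem 1 for the starting time $0$. Let $\delta\in\mathcal{A}$. Then $\lambda$ is bounded by a constant $C$, and since $0<\theta<1$,
\[
0<Z^\theta_t=L_t\,\theta^{N_t}e^{(1-\theta)\Lambda_t}\le e^{CT}L_t .
\]
A positive local martingale dominated by a martingale is a martingale, so (E1) and (E2) give $\E[Z^\theta_T]=1$. Also $\E[Z^h_T]\le1$, by (E1). Apply Bernoulli's inequality $z^{1+p}\ge(1+p)z-p$ at $z=Z^\theta_T/Z^h_T$ and multiply by $Z^h_T$. With Proposition 1, this yields
\begin{equation}\label{main}
\frac{J(\delta)}{u(0,x,q_0,s)}=\E\left[\big(Z^\theta_T\big)^{1+p}\big(Z^h_T\big)^{-p}\right]\ge(1+p)\,\E[Z^\theta_T]-p\,\E[Z^h_T]\ge1 .
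\end{equation}
As $u<0$, we obtain $J(\delta)\le u(0,x,q_0,s)$.

The quote $\delta^*(t,q_{t-})$, set to $0$ once the inventory is empty, is bounded and predictable, so it belongs to $\mathcal{A}$. For this quote $h=\theta$, and the ratio in \eqref{main} equals $\E[Z^\theta_T]=1$.\qed

\bigskip
\noindent\textbf{Proof of Proposition 2:}

\medskip
Let $a=\theta/2$. The process $a^{N_t}e^{(1-a)\Lambda_t}$ is the stochastic exponential of $(a-1)M$, hence a positive supermartingale. Since $N_T\le q_0$, we get $\E[e^{(1-a)\Lambda_T}]\le a^{-q_0}$. Thus $e^{(1-\theta)\Lambda_T}$ has a finite moment of order $(1-a)/(1-\theta)>1$.

For every $m>1$, the process $L^m$ is at most $e^{m(m-1)\gamma^2\sigma^2q_0^2T/2}$ times an exponential martingale. By Doob's inequality, $\sup_tL_t$ therefore has moments of all orders. H\"older's inequality now shows that
\[
\sup_{t\le T}Z^\theta_t\le e^{(1-\theta)\Lambda_T}\sup_{t\le T}L_t
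\]
is integrable. So $Z^\theta$ is a martingale, and \eqref{main} holds for every strategy.

Suppose that $J(\delta)=u(0,x,q_0,s)$. Both inequalities in \eqref{main} are then equalities. The second gives $\E[Z^h_T]=1$, so the supermartingale $Z^h$ is a martingale. The first gives $Z^h_T=Z^\theta_T$ almost surely, because Bernoulli's inequality is strict for $z\ne1$. The two martingales are thus indistinguishable. A sale at time $t$ multiplies them by $h_t$ and $\theta$ respectively, so $\varepsilon$ vanishes at every sale. Hence both sides of
\[
\E\int_0^T1_{\varepsilon_t\ne0}\,dN_t=\E\int_0^T1_{\varepsilon_t\ne0}\,\lambda_t\,dt
\]
are zero. Since $\lambda>0$ wherever $\varepsilon\ne0$, it follows that $\varepsilon=0$ almost everywhere.

Conversely, if $\varepsilon=0$ almost everywhere, the same equality shows that almost surely $\varepsilon$ vanishes at every sale. Then $Z^h=Z^\theta$, and the ratio in \eqref{main} equals $1$.\qed

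\end{document}
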